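\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\Sym}{{\rm Sym}}

\title{A sharp restricted eigenvalue threshold for sum-of-squares relaxations of structured low-rank matrix recovery}
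\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether stronger convex relaxations can recover a structured $n\times n$ matrix of rank $r$ under a weaker restricted eigenvalue condition than the nuclear norm needs. For fixed $r$ and $s\ge r/2$, we show that the sum-of-squares hierarchy has the sharp threshold $\vartheta_+(s)/\vartheta_-(r+s)=1+4s/r$. Below it, the nuclear norm relaxation is exact and stable. Arbitrarily little above it, there are noiseless problems with $O(n)$ measurements for which the relaxation of degree $cn$ has a feasible point orthogonal to the target. This degree is of optimal order. The main step is an unconditional lower bound for random quadratic systems: for every constant $\Delta$, refuting $\Delta n$ traceless Gaussian quadratic equations on the unit sphere of $\R^n$ requires sum-of-squares degree linear in $n$. We prove positivity of the moment matrix by inverting its diagram expansion exactly and applying a continuity argument. As a result, second-moment estimates replace the usual norm bounds for individual diagrams.
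\end{abstract}

\section{Introduction}\label{sec1}

In structured low-rank matrix recovery, a matrix $\Xb$ of rank $r$ is known to lie in a compact convex set $\Omega$, and one observes $b=\A\Xb+\xi$, where $\A$ is linear and $\|\xi\|\le\delta$. The natural model is
\begin{equation}\label{model}
 \min_X\big\{{\rm rank}(X):\ \|\A X-b\|\le\delta,\ X\in\Omega\big\}.
\end{equation}
Deterministic guarantees for this model are stated in terms of the restricted eigenvalues
\[
 \vartheta_+(k):=\sup_{0<{\rm rank}(X)\le k}\frac{\|\A X\|^2}{\|X\|_F^2}
 \quad{\rm and}\quad
 \vartheta_-(k):=\inf_{0<{\rm rank}(X)\le k}\frac{\|\A X\|^2}{\|X\|_F^2}.
\]

The usual relaxation of \eqref{model} replaces the rank by the nuclear norm. Bi, Pan and Sun \cite{BPS} pointed out that this norm can be constant on $\Omega$, and they looked for better convex relaxations. Their multi-stage method improves the error bound of the nuclear norm under the following matrix version of a condition of T.~Zhang \cite{TZhang}:
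\begin{equation}\label{BPScond}
 \frac{\vartheta_+(s)}{\vartheta_-(2r+2s)}<1+\frac{4s}{r}\quad\mbox{for some integer } s\ge1 .
\end{equation}
This condition is there to make the first stage, the nuclear norm relaxation, succeed. Their work thus leaves open whether a stronger relaxation could succeed under a weaker condition.

The standard way to strengthen a semidefinite relaxation is the sum-of-squares (SoS) hierarchy \cite{Lasserre,Parrilo}. Its level of degree $2D$ enforces every inequality that follows from the rank constraint, the structure and the data by a sum-of-squares argument of that degree. In this paper we determine the restricted eigenvalue ratio that this hierarchy can tolerate.

\subsection{Our main contribution}\label{sec11}

We show that the bound $1+4s/r$ in \eqref{BPScond} is an exact threshold once the rank in the denominator is lowered to $r+s$. Fix $r$ and $s\ge r/2$, and write $\kappa=\vartheta_+(s)/\vartheta_-(r+s)$.
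\begin{itemize}
\item If $\kappa<1+4s/r$, the nuclear norm relaxation recovers every matrix of rank $r$ stably (Theorem \ref{thm-upper}).
\item For every $\varepsilon>0$, there are problems with $O(n)$ noiseless measurements and $\kappa\le1+4s/r+\varepsilon$ for which the SoS relaxation of degree $cn$ has a feasible point orthogonal to $\Xb$ (Theorem \ref{thm-lower}). This holds even for $r=1$, and even if the spectrum of $\Xb$ is known.
\end{itemize}
Degree $O(n)$ gives any fixed accuracy when the restricted eigenvalue ratio at rank $2r$ is bounded. So the degree needed in the worst case jumps from $2$ to $\Theta(n)$ at the threshold. For $r=1$, we also show that the method of \cite{BPS} can fail just above the threshold when all its subproblems are strengthened to degree $cn$ (Corollary \ref{cor-multi}).

The lower bound rests on a theorem about random quadratic equations (Theorem \ref{thm-main}). For every constant $\Delta$, SoS of degree $c(\Delta)n$ cannot refute the system
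\begin{equation}\label{system}
 \|x\|^2=1,\qquad x^\T A_jx=0\quad(1\le j\le \Delta n),
\end{equation}
where the $A_j$ are independent traceless symmetric Gaussian matrices. To our knowledge, this is the first SoS lower bound of linear degree for a problem with dense Gaussian data.

We define the pseudo-moments by a truncated sum over four-regular diagrams, chosen so that the equations cancel exactly and the moment matrix factors exactly along minimum cuts. At linear degree, we cannot treat the middle factor as a small perturbation of the identity. We instead write down its inverse as a power series. A second-moment bound makes the tails of both series negligible. The middle factor therefore stays invertible along a path that starts at the identity, and so it stays positive.

\subsection{Related works}\label{sec12}

Cai and Zhang \cite{CZ} proved that the restricted isometry condition $\delta_{tr}<\sqrt{1-1/t}$, $t\ge4/3$, is sharp for nuclear norm minimization. Our Theorem \ref{thm-upper} is a short adaptation of their sparse representation argument, and the quadratic form in Section \ref{sec4} is related to their extremal example. Sharp thresholds for the matrix LASSO appear in \cite{MZ,RZhang}. These results concern particular estimators. Lin, Mirrokni and Woodruff \cite{LMW} proved a condition number barrier for sparse least squares under the Small-Set Expansion Hypothesis. Their result concerns approximate optimization with injective operators, for which noiseless recovery is trivial. The idea of hiding a solution by making random measurements orthogonal to it is due to Bandeira, Kunisky and Wein \cite{BKW}.

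SoS lower bounds of linear degree are classical for sparse random constraint satisfaction problems \cite{Grigoriev,Schoenebeck}. For dense problems, the main tool is the pseudo-calibration method of Barak et al.\ \cite{BHKKMP}, which gives degree $n^{c}$, with a small $c>0$, for several Gaussian problems \cite{GJJPR,PR}. Hsieh and Kothari \cite{HK} studied random polynomial systems with random right-hand sides. For quadratics, they showed that degree $d$ refutes $Cn^2/d$ equations, gave low-degree evidence that this is nearly optimal, and proved an SoS lower bound at degree four. Theorem \ref{thm-main} establishes the predicted order for the system \eqref{system} with linearly many equations.

Our proof uses several known ideas. Factoring a moment matrix along extreme minimum separators comes from \cite{BHKKMP}. We use edge cuts of tensor networks, for which no intersection terms occur. Kunisky \cite{Kunisky} built pseudo-moments from diagrams and M\"obius inversion in a different way. Our inversion formula is a variant of the one for heaps of pieces \cite{CF,Viennot}, combined with the one for words with forbidden adjacent letters \cite{CSV}. The moment estimate uses the Weingarten calculus \cite{CS,CM} and face counting as in random tensor theory \cite{Gurau}.

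\subsection{Notation}\label{sec13}

We write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms, and $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of an operator. The space of traceless symmetric $n\times n$ matrices is $\mathbb{S}_0^n$, and $\Sym^k$ is the space of symmetric tensors in $(\R^n)^{\otimes k}$. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$.

A \emph{pseudo-expectation of degree $2D$} is a linear functional $\pE$ on real polynomials of degree at most $2D$ such that $\pE1=1$ and $\pE f^2\ge0$ whenever $\deg f\le D$. It \emph{satisfies} the equation $g=0$ if $\pE[gf]=0$ whenever $\deg(gf)\le2D$.

\section{Exact relaxation below the threshold}\label{sec2}

We define the hierarchy in a setting that is favorable to it: there is no noise, and $\Xb$ is known to be an orthogonal projector of rank $r$. For $r=1$, this is a pure density matrix. With variables $U\in\R^{n\times r}$, put
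\[
 \F_D(\A,b):=\big\{\pE[UU^\T]:\ \pE\mbox{ has degree $2D$ and satisfies } U^\T U=I_r,\ \A(UU^\T)=b\big\}.
\]
This compact convex set is described by a semidefinite program. It contains $\Xb$ and shrinks as $D$ grows. Each of its elements is positive semidefinite, has trace $r$ and solves $\A X=b$.

The following result holds for arbitrary matrices and allows noise.

\begin{theorem}\label{thm-upper}
Suppose that ${\rm rank}(\Xb)\le r$ and $\kappa:=\vartheta_+(s)/\vartheta_-(r+s)<1+4s/r$ for an integer $s\ge1$. If $\|X\|_*\le\|\Xb\|_*$ and $\|\A X-\A\Xb\|\le2\delta$, then
\[
 \|X-\Xb\|_F\le\frac{2\delta\sqrt{\vartheta_+(r+s)}}{\vartheta_-(r+s)}\cdot\frac{\sqrt{1+r/s}}{1-(\kappa-1)r/(4s)}.
\]
In particular, this bound holds for the nuclear norm relaxation of \eqref{model}, and $\F_1(\A,\A\Xb)=\{\Xb\}$ for every orthogonal projector $\Xb$ of rank $r$.
\end{theorem}
\begin{proof}
Let $h$ be the vector of singular values of $\Xb-X$, in non-increasing order. Using the corresponding singular vectors, we identify vectors with matrices. Mirsky's inequality $\|X\|_*\ge\sum_i|\sigma_i(\Xb)-h_i|$ gives $\sum_{i>r}h_i\le e:=\sum_{i\le r}h_i$. We may assume that $e>0$.

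Let $j$ be the number of indices $i>r$ with $h_i>e/s$, so that $j<s$. Write $h=v+w$, where $v$ keeps the first $r+j$ entries. Then $0\le w_i\le e/s$ and $\sum_iw_i\le(s-j)e/s$. The vertices of the polytope defined by these inequalities have at most $s-j$ nonzero entries, all equal to $e/s$. Hence $w=\E u$ for a random $(s-j)$-sparse vector $u$, with support disjoint from that of $v$, such that $\|u\|^2\le e^2/s\le(r/s)\|v\|^2$. Now
\[
 \E\|\A(v+u/2)\|^2-\E\|\A(u/2)\|^2=\langle\A v,\A h\rangle\le2\delta\sqrt{\vartheta_+(r+s)}\,\|v\|.
\]
Since $\kappa\ge1$, the left side is at least
\[
 \vartheta_-(r+s)\Big(\|v\|^2-\frac{\kappa-1}{4}\E\|u\|^2\Big)\ge\vartheta_-(r+s)\Big(1-\frac{(\kappa-1)r}{4s}\Big)\|v\|^2 .
\]
The result follows from $\|h\|^2\le\|v\|^2+\E\|u\|^2\le(1+r/s)\|v\|^2$.
\end{proof}

\section{Pseudo-solutions of random quadratic equations}\label{sec3}

This section proves the following theorem. The proofs of two norm estimates are given in Appendices A and B.

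\begin{theorem}\label{thm-main}
For every $\Delta\ge1$ there is $c>0$ with the following property. Let $1\le m\le\Delta n$, and let $\mathcal{E}$ be a uniformly random $m$-dimensional subspace of $\mathbb{S}_0^n$. With high probability, there is a pseudo-expectation of degree $2\lfloor cn\rfloor$ in $x\in\R^n$ that satisfies $\|x\|^2=1$ and $x^\T Ax=0$ for all $A\in\mathcal{E}$.
\end{theorem}

Throughout, $n$ is sufficiently large. Put $N=\dim\mathbb{S}_0^n$, $\theta=m/N$ and $\alpha=\theta/(1-\theta)$. Let $I_0$ and $\Pi$ be the orthogonal projectors of $\R^{n\times n}$ onto $\mathbb{S}_0^n$ and $\mathcal{E}$. For $\lambda\in[0,1]$, define
\[
 \Gamma_\lambda:=-2\Pi+2\lambda\alpha(I_0-\Pi),\qquad\Gamma:=\Gamma_1 .
\]
Then $\Pi\Gamma_\lambda=-2\Pi$ and $\E\Gamma=0$. We regard these operators as tensors with two pairs of indices. They are symmetric within each pair and under exchange of the pairs.

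For a pair $e$ of tensor positions, let $\Pi_e$ denote $\Pi$ acting on those positions. Set
\[
 \HH_k:=\{f\in\Sym^k:\ \Pi_{12}f=0\}\quad(k\ge2),\qquad\HH_k:=\Sym^k\quad(k=0,1),
\]
and let $\PP_k$ be the orthogonal projector onto $\HH_k$. We shall construct a nonzero tensor in $\HH_{2D}$ that is positive semidefinite as an operator on $\Sym^D$.

\subsection{Diagrams and their cuts}\label{sec31}

A \emph{gate} has two numbered \emph{ports}, and each port has two numbered \emph{slots}. An \emph{$(a,b)$-diagram of order $p$} is a perfect matching on the $4p$ slots of $p$ numbered gates, $a$ numbered left terminals and $b$ numbered right terminals. We view it as a multigraph on the gates and terminals.

Two edges joining the same two distinct gates form a \emph{bad pair} if they use a common port at both gates, or at neither. A diagram is \emph{proper} if no edge joins a gate to itself and every connected component contains a terminal. It is \emph{admissible} if it is proper and has no bad pair.

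Each gate carries a four-index tensor, with one pair of indices at each port. Unless we say otherwise, this tensor is $\Gamma$. Contracting along the edges of $G$ gives an operator $T_G$ from $(\R^n)^{\otimes b}$ to $(\R^n)^{\otimes a}$. An edge between two terminals contributes a Kronecker delta. For a set $\G$ of $(a,b)$-diagrams of order $p$, put
\begin{equation}\label{bracket}
 [\G]:=\frac{1}{8^p\,p!\,\sqrt{a!\,b!}}\sum_{G\in\G}T_G .
\end{equation}
We use the same notation when the diagrams carry signs. For example, the $k!$ permutation diagrams of order zero give the projector onto $\Sym^k$, which we denote by $I$.

A \emph{cut} is a set $S$ of gates. Its \emph{size} $\partial(S)$ is the number of edges that have exactly one endpoint among the gates of $S$ and the left terminals. Severing these edges splits $G$ into diagrams $G[S]$ and $G[S^c]$, defined up to numbering. The function $\partial$ is submodular:
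\begin{equation}\label{submod}
 \partial(S')\ge\partial(S'\cap S)+\partial(S'\cup S)-\partial(S).
\end{equation}

\begin{lemma}\label{lem-glue}
Let $\G_1$ and $\G_2$ be sets of $(a,k)$- and $(k,b)$-diagrams of orders $p_1$ and $p_2$, invariant under renumbering. Suppose that no edge joins two right terminals in $\G_1$ or two left terminals in $\G_2$. Then, with $p=p_1+p_2$,
\[
 [\G_1][\G_2]=\frac{1}{8^p\,p!\,\sqrt{a!\,b!}}\sum_{(G,S)}T_G,
\]
where the sum is over diagrams $G$ of order $p$ and cuts $S$ with $G[S]\in\G_1$ and $G[S^c]\in\G_2$. The same holds with signs and gate tensors that do not depend on the numbering.
\end{lemma}
\begin{proof}
Gluing two diagrams multiplies their operators. A triple consisting of $G$, $S$ and one of the $k!$ orderings of the severed edges corresponds to a pair in $\G_1\times\G_2$ together with one of the $\binom{p}{p_1}$ choices of $S$. These factors match the normalization \eqref{bracket}.
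\end{proof}

A $(D,k)$-diagram is a \emph{left diagram} if the set of all gates has size $k$ and every other cut has larger size. A $(k,k)$-diagram is a \emph{middle diagram} if every cut has size at least $k$. Its cuts of size $k$ are called \emph{tight}; they include the empty set and the set of all gates. By \eqref{submod}, gluing two middle diagrams gives a middle diagram. Splitting a middle diagram at a tight cut gives two middle diagrams.

\begin{lemma}\label{lem-block}
Let $G$ be a proper middle diagram. Call a maximal set of gates that no tight cut separates a \emph{block}.
\begin{itemize}
\item[(a)] The edges not inside a block have an acyclic orientation, running from the left terminals to the right terminals, in which each block has equally many incoming and outgoing edges. A cut is tight if and only if it is a union of blocks that receives no edge from a gate outside it.
\item[(b)] If two edges join the same two gates in different blocks, each of these gates is a block by itself. So is a gate joined to two terminals on the same side.
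\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{submod}, tight cuts are closed under union and intersection. Hence the successive differences in a maximal chain of tight cuts are exactly the blocks. Orient the edges along this chain. All cuts in the chain have size $k$, so each block is balanced. A union of blocks that receives $j$ edges from gates outside it therefore has size $k+2j$. This proves (a).

For (b), let $S$ be a tight cut containing exactly one of the two gates. Either gate has at least two of its four edges severed. Moving it to the other side does not increase the size, so it gives another tight cut, and the gate is a block. The last assertion follows in the same way from the empty or the full cut.
\end{proof}

By (a), the orientation does not depend on the chain. Blocks and orientations are preserved by gluing and by splitting at tight cuts. A block consisting of one gate is \emph{straight} if its two incoming edges share a port, and \emph{crossed} otherwise. By (b), a bad pair between two blocks joins either two straight gates or two crossed gates.

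\subsection{Cancellation, factorization and inversion}\label{sec32}

Call a proper middle diagram \emph{thin} if no bad pair lies inside a block and every edge between two blocks belongs to a bad pair. We use four sums of the form \eqref{bracket}, each over diagrams of order $p$:
\begin{center}
\begin{tabular}{ll}
$M_p$ & admissible $(D,D)$-diagrams;\\
$L_{k,p}$ & admissible left $(D,k)$-diagrams;\\
$Q_{k,p}(\lambda)$ & admissible middle $(k,k)$-diagrams;\\
$R_{k,p}(\lambda)$ & thin $(k,k)$-diagrams, with sign $(-1)^{\#{\rm blocks}}$.
\end{tabular}
\end{center}
In the last two sums, straight gates carry $\Gamma_\lambda$ and all other gates carry $\lambda\Gamma$. Admissibility does not distinguish left from right, so $M_p\in\Sym^{2D}$. Reflecting diagrams shows that $Q_{k,p}(\lambda)$ is a symmetric operator.

Let $M_p'$ and $Q_{k,p}'(\lambda)$ be the parts of $M_p$ and $Q_{k,p}(\lambda)$ in which the left terminals $1$ and $2$ are joined neither to each other nor to a common port. Sums of order $-1$ are zero.

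\begin{proposition}\label{prop-id}
The following identities hold for every $p\ge0$.
\begin{itemize}
\item[(a)] For $D,k\ge2$,
\[
 \Pi_{12}M_p=\Pi_{12}(M_p'-M_{p-1}'),\qquad
 \Pi_{12}Q_{k,p}(\lambda)=\Pi_{12}\big(Q'_{k,p}(\lambda)-Q'_{k,p-1}(\lambda)\big).
\]
\item[(b)] $M_p=\sum_{k=0}^D\sum_{a+b+c=p}L_{k,a}Q_{k,b}(1)L_{k,c}^\T$. Moreover, $L_{D,0}=I$ and $L_{D,a}=0$ for $a\ge1$.
\item[(c)] $\sum_{a+b=p}Q_{k,a}(\lambda)R_{k,b}(\lambda)$ equals $I$ for $p=0$ and vanishes for $p\ge1$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) A diagram in which terminals $1$ and $2$ are joined to each other is annihilated by $\Pi_{12}$, since $\mathcal{E}\subseteq\mathbb{S}_0^n$. Suppose that they are joined to a common port of a gate $g$. Delete $g$, and let the two slots of its other port become terminals $1$ and $2$. These terminals are not joined to each other or to a common port, because $g$ had no loop and no bad pair. So the result is counted in $M'_{p-1}$.

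Conversely, attaching a gate in this way to a diagram counted in $M'_{p-1}$ gives an admissible diagram. There are $4p$ ways to number the new gate and to choose the slots joined to the terminals. Thus the diagrams in question sum to $\frac12(\Gamma)_{12}M'_{p-1}$, and $\Pi\Gamma=-2\Pi$ gives the first identity. In a middle diagram, $g$ is straight and $\{g\}$ is tight. Hence the same correspondence applies, with $\Gamma_\lambda$ in place of $\Gamma$.

(b) Let $G$ be admissible, with minimum cut size $k$. By \eqref{submod}, there are a smallest minimum cut $S_-$ and a largest minimum cut $S_+$. Splitting at both gives an admissible left diagram, an admissible middle diagram and the reflection of an admissible left diagram.

Conversely, glue any three such diagrams, and let $S_-\subseteq S_+$ be the two interfaces. For every cut $S$, two applications of \eqref{submod} give
\[
 \partial(S)\ge\partial(S\cap S_-)+\partial\big((S\cap S_+)\cup S_-\big)+\partial(S\cup S_+)-2k\ge k,
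\]
and equality forces $S_-\subseteq S\subseteq S_+$. So the interfaces are the extreme minimum cuts. A component without terminals could be removed from $S_-$ or added to $S_+$ without increasing the size. It would therefore lie in the middle part, which is proper. A gate of a left diagram has at most one edge to the right terminals, since otherwise removing it from the full cut would not increase the size. Hence no bad pair crosses an interface, and the glued diagram is admissible. Lemma \ref{lem-glue} now gives the formula.

In a left $(D,D)$-diagram the empty cut has size at most $D$, so there are no gates and the diagram is a permutation.

(c) The case $p=0$ is clear. Let $p\ge1$. By Lemma \ref{lem-glue}, the coefficient of a diagram $G$ is proportional to $\sum_S(-1)^{\#{\rm blocks\ in}\ S^c}$. The sum is over the tight cuts $S$ such that $G[S]$ is admissible and $G[S^c]$ is thin; call these cuts valid. If there is a valid cut, $G$ is a proper middle diagram with no bad pair inside a block.

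Choose a block $B$ with no edge going to another block. Follow bad pairs backwards from $B$ as far as possible. This gives blocks $B_1,\ldots,B_j=B$, with $j\ge1$, such that consecutive blocks are joined by bad pairs and no bad pair enters $B_1$. A valid cut contains none of $B_2,\ldots,B_j$, because it would then contain a bad pair.

The outgoing edges of $B_1$ go to $B_2$ or to terminals. So removing $B_1$ from a valid cut that contains it gives a valid cut. If a valid cut $S$ does not contain $B_1$, thinness forces all incoming edges of $B_1$ to come from $S$ or from terminals. Then $S\cup B_1$ is valid. Adding or removing $B_1$ is therefore a sign-reversing involution on the valid cuts, and the coefficient is zero.
\end{proof}

\subsection{Norm estimates}\label{sec33}

The next lemma is proved in Appendix A.

\begin{lemma}\label{lem-moment}
There are $\omega,\omega_1\in(0,1/200)$, depending only on $\Delta$, such that the following holds with
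\[
 z:=\lfloor\omega n\rfloor,\qquad k_*:=\lfloor\omega_1z\rfloor,\qquad\Lambda:=e^{z/100}.
\]
Let $p\le z$ and $a,b\le k_*$. Let $\G$ be a deterministic signed set of $(a,b)$-diagrams of order $p$, each with at most $a+b$ bad pairs and no edge from a gate to itself. Suppose that each gate carries a tensor $\beta\Pi+\beta'\theta I_0$, where $\beta,\beta'\in[-4,4]$ are deterministic and may depend on the diagram and the gate. Then
\[
 \E\big\|[\G]\big\|_F^2\le\Lambda\,16^{-2p}.
\]
\end{lemma}

The tensors $\Gamma_\lambda$ and $\lambda\Gamma$ have the required form. By Markov's inequality, each such sum satisfies
\begin{equation}\label{good}
 \big\|[\G]\big\|_F\le\Lambda\,16^{-p}
\end{equation}
except with probability $1/\Lambda$. A matrix polynomial $F$ of degree at most $p$ obeys $\max_{[0,1]}\|F\|_F^2\le(p+1)^2\int_0^1\|F\|_F^2$, by expansion in Legendre polynomials. So \eqref{good} holds for all $\lambda\in[0,1]$ at once, except with probability $(p+1)^2/\Lambda$.

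We use \eqref{good} for only polynomially many sums: $M_p'$, $L_{k,p}$, $Q_{k,p}(\lambda)$, $Q'_{k,p}(\lambda)$, and the auxiliary sums in the proofs of Lemmas \ref{lem-inverse}, \ref{lem-gap} and \ref{lem-nonzero}. With high probability it holds for all of them. Thin diagrams may contain many bad pairs, and they are handled in Appendix B.

\begin{lemma}\label{lem-inverse}
With high probability, $\|R_{k,p}(\lambda)\PP_k\|\le2\Lambda\,16^{-p}$ for all $k\le k_*$, $p\le z$ and $\lambda\in[0,1]$.
\end{lemma}

\subsection{Positivity of the moment matrix}\label{sec34}

We work on the event that the above estimates hold, and we take $2\le D\le k_*/2$. Let $M$, $L_k$, $Q_k(\lambda)$ and $R_k(\lambda)$ be the sums of the corresponding terms over $0\le p\le z$, and put $\eta:=16^{-z}$. Note that $\Lambda$ exceeds every fixed power of $n$, while $\Lambda^{10}\eta\to0$. We have $\|L_k\|,\|Q_k(\lambda)\|\le2\Lambda$ and $\|R_k(\lambda)\PP_k\|\le4\Lambda$. The identities in Proposition \ref{prop-id}(a) telescope, so
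\begin{equation}\label{almost}
 \|\Pi_{12}M\|_F\le\Lambda\eta,\qquad\|\Pi_{12}Q_k(\lambda)\|\le\Lambda\eta .
\end{equation}
We first show that a tensor that nearly satisfies the equations is close to one that satisfies them exactly.

\begin{lemma}\label{lem-gap}
For $2\le k\le k_*$ and $f\in\Sym^k$, we have $\|f-\PP_kf\|\le\Lambda^2\|\Pi_{12}f\|$.
\end{lemma}
\begin{proof}
Let $Z=Q_k(0)$. Only diagrams whose gates are all straight contribute to $Z$, and these gates carry $-2\Pi$. Such a diagram of positive order has a port joined to a pair $e$ of right terminals, and then $T_G=T_G\Pi_e$. Split $Q_{k,p}(0)$ and $Q'_{k,p}(0)$ according to the lexicographically first such pair, and apply \eqref{good} to each part. Since $\|\Pi_ef\|=\|\Pi_{12}f\|$, we obtain
\[
 \|Zf-f\|\le k^2\Lambda\|\Pi_{12}f\|,\qquad
 \|\Pi_{12}Zf\|=\|\Pi_{12}Q'_{k,z}(0)f\|\le k^2\Lambda\eta\|\Pi_{12}f\|\le\tfrac12\|\Pi_{12}f\|.
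\]
Hence $Z^jf$ converges to an element of $\HH_k$ within distance $2k^2\Lambda\|\Pi_{12}f\|$ of $f$.
\end{proof}

Together with \eqref{almost}, this gives
\begin{equation}\label{leak}
 \|(I-\PP_k)Q_k(\lambda)\|\le\Lambda^3\eta\qquad(k\le k_*,\ 0\le\lambda\le1).
\end{equation}

\begin{lemma}\label{lem-pos}
For $k\le k_*$, we have $Q_k(1)\succeq(8\Lambda)^{-1}\PP_k-2\Lambda^3\eta I$.
\end{lemma}
\begin{proof}
By Proposition \ref{prop-id}(c), $Q_k(\lambda)R_k(\lambda)-I$ is the sum of $Q_{k,a}(\lambda)R_{k,b}(\lambda)$ over $a,b\le z$ with $a+b>z$. Thus
\[
 \|(Q_k(\lambda)R_k(\lambda)-I)\PP_k\|\le2(z+1)^2\Lambda^2\eta\le\Lambda^3\eta .
\]
Let $\widehat Q(\lambda)$ and $\widehat R(\lambda)$ be the compressions of $Q_k(\lambda)$ and $R_k(\lambda)$ to $\HH_k$. By \eqref{leak} and the symmetry of $Q_k(\lambda)$,
\[
 \|\widehat Q(\lambda)\widehat R(\lambda)-\PP_k\|\le\Lambda^3\eta+4\Lambda^4\eta\le1/2 .
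\]
So $\widehat Q(\lambda)$ is invertible on $\HH_k$ for every $\lambda\in[0,1]$, and its inverse has norm at most $8\Lambda$. It is symmetric and continuous in $\lambda$. The proof of Lemma \ref{lem-gap} shows that $\widehat Q(0)$ is the identity on $\HH_k$; this is also true for $k\le1$, where there are no straight gates. No eigenvalue can change sign along the path, so $\widehat Q(1)\succeq(8\Lambda)^{-1}\PP_k$. Now apply \eqref{leak} again.
\end{proof}

It remains to show that $\HH_D$ is nonzero. Counting equations gives this only for $D$ of order $\sqrt n$.

\begin{lemma}\label{lem-nonzero}
There is $\omega_2\in(0,1/4)$, depending only on $\Delta$, such that $\HH_D\ne\{0\}$ for $D=\lfloor\omega_2k_*\rfloor$.
\end{lemma}
\begin{proof}
Fix a unit vector $u$ and put $c_{k,p}=\langle u^{\otimes k},Q_{k,p}(0)u^{\otimes k}\rangle$. Define $\widetilde c_{k,p}$ in the same way, but give each diagram the sign $(-1)^{\#{\rm components}}$. By \eqref{good}, both have absolute value at most $\Lambda16^{-p}$. Set
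\[
 g(t)=\sum_{k\le k_*}\sum_{p\le z}c_{k,p}\frac{t^k}{k!},\qquad
 \widetilde g(t)=\sum_{k\le k_*}\sum_{p\le z}\widetilde c_{k,p}\frac{t^k}{k!}.
\]
A diagram is an admissible middle diagram with only straight gates if and only if each of its components is one. Splitting the components into two groups, and distributing the gate and terminal numbers, gives
\[
 \sum_{k_1+k_2=k}\ \sum_{p_1+p_2=p}\frac{c_{k_1,p_1}\widetilde c_{k_2,p_2}}{k_1!\,k_2!}
 =\sum_G\frac{\langle u^{\otimes k},T_Gu^{\otimes k}\rangle}{8^p\,p!\,(k!)^2}\,(1-1)^{\#{\rm components}}=0
\]
unless $k=p=0$. Hence, for complex $t$ with $|t|\le D$,
\[
 |g(t)\widetilde g(t)-1|\le4\Lambda^2\sum_{j>k_*}\frac{(2D)^j}{j!}+(z+1)^2\Lambda^2\eta\,e^{2D}.
\]
The sum over $j$ is at most $2(2e\omega_2)^{k_*}$, and $e^{2D}\le\Lambda$. We choose $\omega_2$ so that $(2e\omega_2)^{k_*}\le\Lambda^{-3}$. Then the right side tends to zero.

Suppose that $\HH_D=\{0\}$. Contracting extra indices shows that $\HH_k=\{0\}$ for $k\ge D$, so \eqref{leak} gives $\|Q_k(0)\|\le\Lambda^3\eta$ for $D\le k\le k_*$. Let $g_0$ be the part of $g$ of degree below $D$. Since $g_0(0)=g_0'(0)=1$, the reciprocals of its roots sum to $-1$. So $g_0$ has a root $t_0$ with $|t_0|\le D$. Then $|g(t_0)\widetilde g(t_0)|\le\Lambda^3\eta e^D\cdot2\Lambda e^D\to0$, a contradiction.
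\end{proof}

\noindent{\bf Proof of Theorem \ref{thm-main}:}
Take $D$ as in Lemma \ref{lem-nonzero}. By Proposition \ref{prop-id}(b) and \eqref{good},
\[
 \Big\|M-\sum_{k=0}^DL_kQ_k(1)L_k^\T\Big\|\le(D+1)(z+1)^3\Lambda^3\eta .
\]
Since $L_D=I$, Lemma \ref{lem-pos} gives $M\succeq(8\Lambda)^{-1}\PP_D-\Lambda^6\eta I$. Regard $M$ as an element of $\Sym^{2D}$, and put $\widehat M=\PP_{2D}M$. By \eqref{almost} and Lemma \ref{lem-gap}, $\|\widehat M-M\|_F\le\Lambda^3\eta$. As an operator, $\widehat M=\PP_D\widehat M\PP_D$. Therefore $\widehat M\succeq(16\Lambda)^{-1}\PP_D$, and $\tr\,\widehat M>0$ by Lemma \ref{lem-nonzero}.

Identify homogeneous polynomials with symmetric tensors. For $f$ homogeneous of degree $2j\le2D$, define
\[
 \pE f:=\big\langle\widehat M,\ f\,\|x\|^{2D-2j}\big\rangle\big/\tr\,\widehat M,
\]
and let $\pE$ vanish on odd polynomials. Then $\pE1=1$ and $\pE$ satisfies $\|x\|^2=1$. It satisfies $x^\T Ax=0$ for $A\in\mathcal{E}$ because $\widehat M\in\HH_{2D}$.

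Finally, let $\deg f\le D$. Multiplying the terms of $f$ by powers of $\|x\|^2$, we may write $f$ modulo $\|x\|^2-1$ as $f_1+f_2$, with $f_1$ and $f_2$ homogeneous of degrees $D$ and $D-1$. Then $\pE f^2=\pE f_1^2+\sum_i\pE(x_if_2)^2\ge0$. Since $D\ge cn$ for some $c=c(\Delta)>0$, the proof is complete.\hfill$\Box$

\section{Failure of the relaxations above the threshold}\label{sec4}

We now place the system of Section \ref{sec3} inside a well-conditioned recovery problem.

\begin{theorem}\label{thm-lower}
Let $r,s,\ell$ be positive integers with $\ell+\sqrt{s\ell}\ge r$, and let $\varepsilon>0$. There are $C,c>0$ such that the following holds for all large $n$. For every orthogonal projector $\Xb\in\R^{n\times n}$ of rank $r$, there is an operator $\A$ on $\R^{n\times n}$, with at most $Cn$ measurements, such that
\[
 \frac{\vartheta_+(s)}{\vartheta_-(r+\ell)}\le1+\frac{(\sqrt s+\sqrt\ell)^2}{r}+\varepsilon
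\]
and $\F_{\lfloor cn\rfloor}(\A,\A\Xb)$ contains a matrix $X$ with $X\Xb=0$.
\end{theorem}
\begin{proof}
Choose mutually orthogonal subspaces $V_1,\ldots,V_r$ of $\ker\Xb$, each of dimension $n_0=\lfloor n/(2r)\rfloor$, with projectors $J_1,\ldots,J_r$. Let $A_1,\ldots,A_m$ be independent standard Gaussian matrices projected onto the orthogonal complement of $\Xb,J_1,\ldots,J_r$. Put
\[
 u=\ell/r,\quad v=s/r,\quad w=\sqrt{uv},\quad d=u+w\ge1,\quad\gamma=\frac{d}{(1+d)w},
\]
and define
\[
 \A_0X:=m^{-1/2}\big(\langle A_j,X\rangle\big)_{j\le m},\qquad\A X:=\big(\A_0X,\ \sqrt{\gamma/r}\;\tr X\big).
\]

We first bound the restricted eigenvalues. Let $X$ have rank at most $\rho:=r+s+\ell$ and $\|X\|_F=1$. Write $a=\langle X,\Xb\rangle/\sqrt r$ and $\tau=\tr X/\sqrt r$. Let $\widetilde\A_0$ be the Gaussian operator before projection. Then
\[
 \A_0X=\widetilde\A_0\big(X-a\Xb/\sqrt r\big)-\sum_{i=1}^r\frac{\langle X,J_i\rangle}{n_0}\,\widetilde\A_0J_i .
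\]
Since $|\langle X,J_i\rangle|\le\sqrt\rho$, the last sum is $O(n^{-1/2})$ uniformly in $X$, with high probability. Fix $\varepsilon'>0$. By \cite[Theorem 2.3]{CP}, for $m=C'n$ with $C'=C'(\rho,\varepsilon')$ large enough, $\widetilde\A_0$ preserves the squared norms of all matrices of rank at most $\rho+r$ up to a factor $1\pm\varepsilon'/2$, with high probability. Hence
\begin{equation}\label{form}
 \big|\,\|\A_0X\|^2-(1-a^2)\big|\le\varepsilon' .
\end{equation}
If ${\rm rank}(X)\le s$, then $\tau^2\le v$. So $\vartheta_+(s)\le1+\gamma v+\varepsilon'$.

Now let ${\rm rank}(X)\le r+\ell$. The matrix $(1+d)\Xb-I_n$ has $r$ singular values equal to $d\ge1$, and the others equal $1$. Von Neumann's trace inequality gives $((1+d)a-\tau)^2\le d^2+u$. On the other hand,
\[
 ((1+d)a-\tau)^2-(a^2-\gamma\tau^2)\big((1+d)^2-1/\gamma\big)=\big(a/\sqrt\gamma-(1+d)\sqrt\gamma\,\tau\big)^2\ge0,
\]
and $(1+d)^2-1/\gamma=(1+d)(d^2+u)/d$. Thus $a^2-\gamma\tau^2\le d/(1+d)$, and so $\vartheta_-(r+\ell)\ge1/(1+d)-\varepsilon'$. Since
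\[
 (1+\gamma v)(1+d)=1+u+v+2w=1+(\sqrt s+\sqrt\ell)^2/r,
\]
a small enough $\varepsilon'$ gives the required ratio.

For each $i$, the symmetric parts of the compressions of $A_1,\ldots,A_m$ to $V_i$ are independent standard Gaussian elements of $\mathbb{S}_0^{n_0}$. Theorem \ref{thm-main} gives a pseudo-expectation of degree $2\lfloor cn\rfloor$ in $x_i\in V_i$ that satisfies $\|x_i\|^2=1$ and $\A_0(x_ix_i^\T)=0$. The product of these $r$ functionals is a pseudo-expectation of the same degree, since its moment matrix is a principal submatrix of the Kronecker product of theirs. For $U=[x_1\ \cdots\ x_r]$, it satisfies $U^\T U=I_r$ and $\A(UU^\T)=(0,\sqrt{\gamma r})=\A\Xb$. The matrix $X=\pE[UU^\T]$ is supported on $\ker\Xb$.
\end{proof}

\begin{remark}\rm
{\bf(a)} Taking $\ell=s\ge r/2$ gives the bound $1+4s/r+\varepsilon$, which matches Theorem \ref{thm-upper}. When $\ell\ge r$, we have $\vartheta_-(2r)>0$, so $\Xb$ is the only solution of rank at most $r$. The failure is thus due to the relaxation and not to a lack of information. No convex orthogonally invariant regularizer repairs it, because the eigenvalues of $X$ are majorized by those of $\Xb$.

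\medskip\noindent
{\bf(b)} The degree is of optimal order. Fang and Fawzi \cite[Theorem 1]{FF} showed that, on the sphere in $\R^k$, SoS of degree $2D\ge C_1k$ bounds a quartic form to within $(C_1k/D)^2$ times its range, for an absolute constant $C_1$. Apply this on $\|U\|_F^2=r$ to the homogenization of the nonnegative even polynomial
\[
 \|\A(UU^\T-\Xb)\|^2-\vartheta_-(2r)\|UU^\T-\Xb\|_F^2 .
\]
For $D\ge C_1nr$, every $X\in\F_D(\A,\A\Xb)$ then satisfies
\[
 \|X-\Xb\|_F^2\le2r^2(C_1nr/D)^2\,\vartheta_+(2r)/\vartheta_-(2r).
\]

\noindent
{\bf(c)} Take $\ell=r$ and $s=2r$, and rescale $\A$. Then SoS of degree $cn$ fails for some operators with $\delta_{2r}\le(7+4\sqrt2)/17+\varepsilon$, where $(7+4\sqrt2)/17\approx0.7445$. The nuclear norm succeeds whenever $\delta_{2r}<1/\sqrt2\approx0.7071$ \cite{CZ}.
\end{remark}

We close this section with the multi-stage method of \cite{BPS}, strengthened by the SoS constraints. Starting from $W^0=0$, it computes
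\begin{equation}\label{multi}
 X^k\in\mathop{\arg\min}\big\{\|X\|_*-\langle W^{k-1},X\rangle:\ X\in\F_D(\A,b)\big\},\qquad W^k=w_k(X^k).
\end{equation}
Here $w_k:[0,\infty)\to[0,1]$ is a non-decreasing function applied to the eigenvalues. This covers all the penalty functions and parameter schedules of \cite{BPS}.

\begin{corollary}\label{cor-multi}
Let $r=1$, $s\ge1$ and $\varepsilon>0$. There is $c>0$ such that, for large $n$ and every pure density matrix $\Xb$, some operator $\A$ with $\vartheta_+(s)/\vartheta_-(1+s)\le1+4s+\varepsilon$ has the following property. For $D=\lfloor cn\rfloor$, $b=\A\Xb$ and any functions $w_k$, the method \eqref{multi} has a run with $X^k\Xb=0$ for all $k$.
\end{corollary}
\begin{proof}
Use $V_1$, $\A_0$ and $\gamma$ from the last proof, with $\ell=s$. Split matrices into blocks $X_{11},X_{12},X_{21},X_{22}$ and vectors into $(x_1,x_2)$ according to $V_1\oplus V_1^\perp$. Let $\A X$ consist of $\A_0X_{11}$, $\A_0X_{22}$, all entries of $X_{12}$ and $X_{21}$, and $\sqrt\gamma\,\tr X$. Applying \eqref{form} to the two diagonal blocks gives the same restricted eigenvalue bounds. The pseudo-expectation supported on $V_1$ is still feasible.

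Every feasible $\pE$ satisfies $x_1x_2^\T=0$ and $\|x_1\|^2+\|x_2\|^2=1$. For a polynomial $f$, put $f^\flat=f(x_1,0)-f(0)\|x_2\|^2$. These equations give $\pE(f^2)^\flat=\pE(f^\flat)^2$ and $\pE((\|x\|^2-1)f)^\flat=0$. So $f\mapsto\pE f^\flat/\pE\|x_1\|^2$ is a feasible pseudo-expectation whenever the denominator is positive. That is, $X\in\F_D(\A,b)$ and $X_{11}\ne0$ imply $X_{11}/\tr X_{11}\in\F_D(\A,b)$.

If $k=1$ or $X^{k-1}$ is supported on $V_1$, then $W^{k-1}$ is a multiple of $I_n$ plus a matrix $W\succeq0$ supported on $V_1$. The objective in \eqref{multi} is then a constant minus $\langle W,X_{11}\rangle$. Since $\tr X_{11}\le1$, it has a minimizer supported on $V_1$. The result follows by induction.
\end{proof}

\section{Conclusions}

For fixed $r$ and $s\ge r/2$, the nuclear norm relaxation and the sum-of-squares relaxations up to linear degree have the same worst-case threshold $1+4s/r$ for the ratio $\vartheta_+(s)/\vartheta_-(r+s)$. The lower bound needs no complexity assumption, but it concerns these relaxations and not all algorithms. Two questions are left open by our results. The first is the exact SoS threshold for $\delta_{2r}$, which lies between $1/\sqrt2$ and $(7+4\sqrt2)/17$. The second is to extend Theorem \ref{thm-main} to degree of order $n^2/m$ when $m$ is much larger than $n$.

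\bigskip\noindent{\bf\large Appendix A}\medskip

This part proves Lemma \ref{lem-moment}. We need a bound for the moments of the gates and a bound for the number of faces. We use twice the following elementary identity. For a fixed perfect matching $\mu_0$ on $2j$ points,
\begin{equation}\label{cycles}
 \sum_{\mu}z^{\#{\rm cycles\ of}\ \mu\cup\mu_0}=\prod_{i=0}^{j-1}(z+2i),
\end{equation}
where $\mu$ ranges over all perfect matchings of these points.

Consider $q$ gates, and let $\sigma_0$ be the pairing of their $2q$ ports into gates. For a pairing $\sigma$ of the ports, let $y(\sigma)$ be the number of cycles of $\sigma\cup\sigma_0$. Let $\delta_\sigma$ be the tensor that places one copy of $I_0$ on each pair of $\sigma$.

\begin{alemma}\label{alem-wg}
Suppose that $4qm\le N$ and that the gates carry tensors $\Gamma^{(1)},\ldots,\Gamma^{(q)}$ as in Lemma \ref{lem-moment}. Then
\[
 \E\big[\Gamma^{(1)}\otimes\cdots\otimes\Gamma^{(q)}\big]=\sum_\sigma c(\sigma)\delta_\sigma\quad{\rm with}\quad|c(\sigma)|\le(32/N)^q\,m^{y(\sigma)}.
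\]
\end{alemma}
\begin{proof}
The operators $\Gamma^{(i)}$ are fixed operators on $\mathbb{S}_0^n$ conjugated by a common Haar orthogonal matrix. The Weingarten formula \cite{CS} gives the expansion with $c(\sigma)=\sum_\tau{\rm Wg}(\sigma,\tau)t(\tau)$. Here $t(\tau)$ is the product, over the cycles of $\tau\cup\sigma_0$, of the trace of the product of the operators on the cycle. A cycle with $j$ gates has trace of absolute value at most $8^jm+(4\theta)^jN\le16^jm$. So $|t(\tau)|\le16^qm^{y(\tau)}$.

Let $d(\sigma,\tau)$ be $q$ minus the number of cycles of $\sigma\cup\tau$. It is the least number of switches between two pairs that turn $\sigma$ into $\tau$, so it is a metric. Hence $y(\tau)\le y(\sigma)+d(\sigma,\tau)$, and
\[
 |c(\sigma)|\le16^qm^{y(\sigma)}S_q,\qquad S_q:=\sum_\tau|{\rm Wg}(\sigma,\tau)|\,m^{d(\sigma,\tau)}.
\]
By symmetry, $S_q$ does not depend on $\sigma$. Fix a pair $e\in\sigma$. The orthogonality relation \cite{CM} states that
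\[
 N\,{\rm Wg}(\sigma,\tau)+\sum_{\sigma'}{\rm Wg}(\sigma',\tau)={\bf 1}_{\{e\in\tau\}}{\rm Wg}(\sigma\setminus e,\tau\setminus e),
\]
where $\sigma'$ ranges over the $2q-2$ pairings obtained by switching $e$ with another pair. Multiply by $m^{d(\sigma,\tau)}$ and sum absolute values over $\tau$. This gives $NS_q\le(2q-2)mS_q+S_{q-1}$. Since $S_0=1$, we obtain $S_q\le(2/N)^q$.
\end{proof}

Now let $G,G'\in\G$, and put $q=2p$ and $K=a+b$. Let $\sigma$ be a pairing of the ports of all $q$ gates. Let $\pi$ be one of the $2^q$ matchings of the slots that join the two slots of each port to the two slots of its partner under $\sigma$.

The edges of $G$, $G'$ and $\pi$, together with $K$ edges joining corresponding terminals of $G$ and $G'$, form disjoint cycles. We call them \emph{slot faces} and denote their number by $x$. We call the $y=y(\sigma)$ cycles of $\sigma\cup\sigma_0$ \emph{port faces}.

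\begin{alemma}\label{alem-face}
We have $x+y\le\frac{17}{9}q+13K$.
\end{alemma}
\begin{proof}
Each pair of $\sigma$ has three \emph{corners}: its two edges of $\pi$, which lie in slot faces, and the pair itself, which lies in a port face. The length of a face is its number of corners. At most $K$ faces have no corner. Give each corner the reciprocal of the length of its face, and let the \emph{score} of a pair be the sum over its three corners. The total score $F$ is the number of faces with a corner.

Mark one edge of each bad pair in $G$ and $G'$. Call a pair of $\sigma$ \emph{exceptional} if one of its slots lies on a marked edge or is joined to a terminal. The number $E$ of exceptional pairs is at most $6K$, and each has score at most $3$. Any other pair has at most one corner in a face of length one. Indeed, two such corners would give an edge from a gate to itself or an unmarked bad pair. So the non-exceptional pairs fall into five classes:
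\begin{center}
\begin{tabular}{clc}
number & faces through the pair & score at most\\ \hline
$n_1$ & none of length one & $3/2$\\
$n_2$ & a slot face of length one, port face of length two & $2$\\
$n_3$ & a slot face of length one, longer port face & $11/6$\\
$n_4$ & port face of length one, both slot corners in faces of length two & $2$\\
$n_5$ & port face of length one, a longer slot face & $11/6$
\end{tabular}
\end{center}
Therefore $2q-F\ge n_1/2+(n_3+n_5)/6-E$.

A pair in class 2 consists of ports of two gates $g$ and $h$, joined by an edge. The other ports of $g$ and $h$ also form a pair of $\sigma$. If that pair is not exceptional, it is in class 1, since an edge between its ports would complete an unmarked bad pair. Hence $n_2\le n_1+E$.

A pair in class 4 consists of the two ports of one gate. Each of its slot corners shares a face of length two with a second corner. That corner cannot belong to the same pair, as no edge joins a gate to itself. It cannot belong to another pair in class 4 or 5, as the face would then give an unmarked bad pair. A pair in class 2 or 3 has only one slot corner available. Hence $2n_4\le2n_1+n_2+n_3+2E$.

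These two inequalities yield
\[
 q=n_1+\cdots+n_5+E\le\tfrac72n_1+\tfrac32n_3+n_5+\tfrac72E\le9(2q-F+E)+\tfrac72E .
\]
Thus $F\le\frac{17}{9}q+2E$, and $x+y\le F+K$ gives the result.
\end{proof}

\noindent{\bf Proof of Lemma \ref{lem-moment}:}
We have $q\le2z$, so $4qm\le N$ when $\omega$ is small. We expand $\E\langle T_G,T_{G'}\rangle$ by Lemma \ref{alem-wg}, and substitute
\[
 (I_0)_{ij,kl}=\tfrac12(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})-\tfrac1n\delta_{ij}\delta_{kl}.
\]
Each closed cycle of deltas contributes a factor $n$. Replacing $\delta_{ij}\delta_{kl}$ by $\delta_{ik}\delta_{jl}$ lowers the number of cycles by at most one, and the coefficient $1/n$ compensates for this. Therefore
\[
 |\E\langle T_G,T_{G'}\rangle|\le(64/N)^q\sum_{\sigma,\pi}m^yn^x .
\]
By Lemma \ref{alem-face},
\[
 m^yn^x\le\Delta^qn^{x+y}\le\Delta^q(n/z)^{17q/9+13K}z^{x+y}.
\]
We now sum over $G,G',\pi$ and $\sigma$. The pair $(G,G')$ is a perfect matching on $4q+2K$ points, and $K\le z$. So \eqref{cycles} gives $\sum_{G,G'}z^x\le(11z)^{2q+K}$ for each $\pi$, and also $\sum_\sigma z^y\le(5z)^q$. We use $N\ge n^2/2$, $(p!)^2\ge2^{-q}q!$ and $a!\,b!\ge2^{-K}K!$. For an absolute constant $C_0$, this gives
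\[
 \E\big\|[\G]\big\|_F^2\le\frac{\big(C_0\Delta(z/n)^{1/9}z\big)^q}{q!}\cdot\frac{\big(22(n/z)^{13}z\big)^K}{K!}.
\]
Choose $\omega$ so that $16C_0\Delta\omega^{1/9}\le1/200$. The first factor is then at most $16^{-q}e^{z/200}$. For $K\ge1$, the second is at most $(22e(2/\omega)^{13}z/K)^K$. This is at most $e^{z/200}$ for $K\le2\omega_1z$ if $\omega_1$ is small enough. Since $q=2p$, the lemma follows.\hfill$\Box$

\bigskip\noindent{\bf\large Appendix B}\medskip

This part proves Lemma \ref{lem-inverse}. Among the $(2,2)$-diagrams of order one, the $8$ straight diagrams give the operator $\Gamma/2$ under \eqref{bracket}. The $16$ crossed diagrams give the operator $B$ on $\Sym^2$ defined by
\[
 (BY)_{ij}=\sum_{k,l}\Gamma_{ik,jl}Y_{kl}.
\]

\begin{alemma}\label{alem-cross}
With high probability, $\|B\|\le n^{-2/5}$.
\end{alemma}
\begin{proof}
Realize $\mathcal{E}$ as the span of independent standard Gaussian elements $A_1,\ldots,A_m$ of $\mathbb{S}_0^n$. By orthogonal invariance, the conditional expectation of $N^{-1}\sum_j\langle A_j,\cdot\rangle A_j$ given $\mathcal{E}$ is $\Pi$. Also, $\Gamma=-2(\Pi-\E\Pi)/(1-\theta)$. Jensen's inequality, symmetrization and the matrix Khintchine inequality \cite[Theorem 4.1.1]{Tropp} give, for an absolute constant $C_2$,
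\[
 \E\|B\|\le\frac4N\,\E\Big\|\sum_j\big(A_j\otimes A_j-\E[A_j\otimes A_j]\big)\Big\|
 \le\frac{C_2\sqrt{\log n}}{N}\Big(\sum_j\E\|A_j\|^4\Big)^{1/2},
\]
where $\otimes$ is the Kronecker product. Since $\E\|A_j\|^4=O(n^2)$, this is $O(\sqrt{\Delta\log n/n})$. Markov's inequality completes the proof.
\end{proof}

\noindent{\bf Proof of Lemma \ref{lem-inverse}:}
By Lemma \ref{lem-block}, a component of a thin diagram is an edge between terminals, a single block, or a \emph{run}. A run is a chain of gates joined by double edges, either all straight or all crossed, with two terminals on each side. Call a run long if it has at least six gates. Let $R^0_{k,p}(\lambda)$ be the part of $R_{k,p}(\lambda)$ without long runs. Its diagrams have at most $k/2$ runs, each with at most four bad pairs. So \eqref{good} applies to $R^0_{k,p}(\lambda)$.

By Lemma \ref{lem-glue}, the signed runs with $j$ gates give the operator $Y_j=(-\Gamma_\lambda/2)^j+(-\lambda B)^j$. Separating the long runs from the other components, we obtain, for $f\in\Sym^k$,
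\[
 R_{k,p}(\lambda)f=\sum_{t\ge0}\ \sum_{\{e_1,\ldots,e_t\}}\ \sum_{j_1,\ldots,j_t\ge6}
 \Big((Y_{j_1})_{e_1}\otimes\cdots\otimes(Y_{j_t})_{e_t}\otimes R^0_{k-2t,\,p-j_1-\cdots-j_t}(\lambda)\Big)f .
\]
Here $e_1,\ldots,e_t$ are the disjoint pairs of left terminals of the long runs, and terms of negative order are zero. To check the normalization, note that the right terminals of these runs can be chosen in $k!/(2^t(k-2t)!)$ ways, all of which act on $f$ in the same way. This number cancels the factor $2^t(k-2t)!/k!$ that comes from \eqref{bracket}.

Let $f\in\HH_k$. Since $\Pi_{e_i}f=0$, we may replace $\Gamma_\lambda/2$ by $\lambda\alpha I_0$ in each $Y_j$. By Lemma \ref{alem-cross}, the resulting operator has norm at most $\alpha^j+\|B\|^j\le2n^{-2j/5}$. Hence
\[
 \|R_{k,p}(\lambda)f\|\le\Lambda16^{-p}\|f\|\sum_{t\ge0}\Big(k^2\sum_{j\ge6}2\,(16n^{-2/5})^j\Big)^t\le2\Lambda16^{-p}\|f\|,
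\]
because the quantity in parentheses is $O(n^{-2/5})$.\hfill$\Box$

\end{document}
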